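# Extreme quantile estimation with unknown sample size in the log-generalized Weibull-tail model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing estimators for the log-generalized Weibull-tail model take the sample size $n$ as an input. We study what can be estimated when only the $k$ largest of $n$ independent observations are recorded and $n$ is unknown, with $k\to\infty$ and $k\le n^{1-c}$. We work on second-order classes that are invariant under scale and power transformations. Whenever the resulting rate for the index $\theta$ tends to zero, one estimator without tuning parameters attains the minimax rates for quantiles of order $n^{-\tau}$, $\tau>1$, and, if $\theta$ stays away from 1, for $\theta$ and for $n$ itself. Suppose that $\theta$ stays away from 1 and that the remainder and three of its derivatives decay like a power $\rho<0$. Then $\theta$ and $\ln n$ admit uniformly consistent estimators if and only if $k/\ln^4 n\to\infty$, and $n$ does if and only if $k/\ln^6 n\to\infty$ and $\rho<-1$. If $k/\ln^4 n\to\infty$ and the bias is negligible, a three-moment estimator is asymptotically normal and efficient.

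**Keywords:** Extreme quantiles, Extended regular variation, Unknown sample size, Minimax rates.

**AMS subject classification:** 62G32, 62G20, 62C20.

## 1 Introduction

Consider a positive random variable $X$ with survival function $S$ and upper quantiles $Q(\beta):=\inf\{x;\ S(x)\le\beta\}$. An extreme quantile $Q(\beta_n)$, $\beta_n\le 1/n$, is to be estimated from the $k_n$ largest of $n$ independent copies of $X$. In practice the level is specified through $\lambda_n:=n\beta_n$, the length of the record divided by the return period. The classical estimators [6, Chapter 4] depend on $(n,\beta_n)$ only through $\lambda_n$. They can therefore be computed from a list of floods or large claims, without knowing how many ordinary values were left out.

The log-generalized Weibull-tail model of de Valk [13] is designed for much smaller levels, such as $\beta_n=n^{-\tau}$. However, the estimators proposed for it by de Valk [13], de Valk and Cai [14] and Albert, Dutfoy, Gardes and Girard [1] all require $n$. So do recent refinements for Weibull tails [5]. In [1], for instance, $n$ enters through moment functions $\mu_b(t,\zeta)$ evaluated at $t=\ln(n/k_n)$. We ask whether this argument $t$ can be treated as an unknown. *Can the model be used without $n$, and do the largest observations reveal the size of the sample they come from?* We answer both questions with matching upper and lower bounds.

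Sample size estimation has been studied for a known or parametric distribution [8, 11, 15] and under random truncation [16]. The number of missing *largest* values of a heavy-tailed sample is estimated in [17]. Here the observed fraction tends to zero and only an asymptotic tail condition is available. We know of no earlier result in this setting. The lower bounds follow the testing and local asymptotic approaches used for Pareto-type tails in [7, 3].

### 1.1 Tail model

Let $V(y):=\ln Q(e^{-y})$ for $y>0$. The model states that, for some $\theta\in\mathbb R$ and some positive function $a$,

$$R_y(s):=\frac{V(sy)-V(y)}{a(y)}-L_\theta(s)\to0\quad\text{as }y\to\infty,\qquad L_\theta(s):=\int_1^s v^{\theta-1}dv,\tag{1}$$

for all $s>0$. Minimax statements need a quantitative version of (1). Fix $D>1$, $y_0>0$, an integer $\nu\in\{0,1,2,3\}$ and a compact interval $\Theta$ with non-empty interior. Fix also a positive non-increasing function $A$ such that $A(y)\to0$ and $A(y)=O(A(2y))$.

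**(A1)** There exist $\theta\in\Theta$ and a positive function $a$ such that, for all $y\ge y_0$, the remainder $R_y$ is $\nu$ times differentiable on $[1/2,D]$, with $|R_y^{(j)}|\le A(y)$ there for $0\le j\le\nu$.

The class of functions $V$ satisfying **(A1)** is denoted by $\mathcal V_\nu$. No continuity is required when $\nu=0$.

### 1.2 Properties and examples

The class $\mathcal V_\nu$ is invariant under $X\mapsto cX^p$ for $c,p>0$, so no unit of measurement is privileged. The convergence in (1) is locally uniform. Hence every distribution in the model satisfies **(A1)** with $\nu=0$, $y_0$ large and

$$A(y)=\frac1y+\sup_{v\ge y_0}\Big\{\min(1,v/y)\sup_{[1/2,D]}|R_v|\Big\}.\tag{2}$$

Under the second-order condition of [1], $A$ can be taken regularly varying with index $\rho<0$.

**Example 1** *Only the upper tail matters, so the following distributions may be truncated from below to make them positive.*

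*(i) If $V$ is an affine function of $L_\theta$, then $R_y\equiv0$ and the model is called exact. This covers the Weibull ($\theta=0$) and Pareto ($\theta=1$) distributions.*

*(ii) The standard logistic and Gumbel distributions have $\theta=0$ and exponentially small remainders, with $\nu=3$.*

*(iii) By the expansion of Mills' ratio, the centered Gaussian ($\theta=0$) and lognormal ($\theta=1/2$) distributions satisfy* **(A1)** *with $\nu=3$ and $A(y)=C\ln(y)/y$.*

Exact models show why $n$ may be recoverable. The $k_n$ largest observations describe the function $x\mapsto V(t+x)$, where $t=\ln(n/k_n)$. If $\theta\neq1$, then

$$\frac{V'(t+x)}{V''(t+x)}=\frac{t+x}{\theta-1}.$$

The slope of this line gives $\theta$, and its zero gives $t$.

### 1.3 Outline

Section 2 defines two estimators that do not use $n$. Their rates, the lower bounds and the efficiency result are given in Section 3. All results are asymptotic, and no finite-sample study is attempted. The proofs are collected in Section 4.

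## 2 Inference

Let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered sample. The statistician is given $k=k_n$, $\lambda_n$ and

$$Y_j:=\ln X_{n-j+1,n},\qquad j=1,\dots,k.$$

Put $x_j:=\ln(k/j)$ and

$$t_n:=\ln(n/k_n),\qquad z_n:=\ln(k_n/\lambda_n),\qquad d_n:=\frac{\ln(1/\beta_n)}{t_n}=1+\frac{z_n}{t_n}.$$

Then $\ln Q(\beta_n)=V(t_n+z_n)$, where $z_n$ is known and $t_n$ is not. A *curve* is a function of the form

$$G(x)=G(0)+\gamma u\,L_\zeta(1+x/u),\qquad x>-u,\tag{3}$$

with $G(0),\zeta\in\mathbb R$ and $\gamma,u>0$. A fitted curve $\hat G$ with parameters $(\hat\gamma,\hat\zeta,\hat u)$ provides three estimators:

$$\hat\theta:=\hat\zeta,\qquad \hat n:=ke^{\hat u},\qquad \check Q:=\exp\hat G(z_n).\tag{4}$$

**Minimum distance estimators.** For a curve $G$, let

$$\Delta(G):=\max_{\sqrt k\le j\le k}\Big(|G^{-1}(Y_j)-x_j|-\frac{\sqrt k}{j}\Big)_+,$$

with $\Delta(G):=\infty$ if one of these $Y_j$ is outside the range of $G$. Choose $\hat G$ such that

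$$\Delta(\hat G)\le\inf_G\Delta(G)+k^{-1/2},\tag{5}$$

and define $\hat\theta,\hat n,\check Q$ by (4). Since $\Delta$ is continuous on the open set of parameters where it is finite, a measurable choice exists among rational parameters. The procedure does not involve $\nu$, $A$, $D$ or $\Theta$.

**Moment estimators.** Let $E$ be a standard exponential variable. We use the functions introduced in [1], now for all real $\zeta$, and the moments of the log-excesses:

$$\mu_b(u,\zeta):=\mathbb E\big[L_\zeta(1+E/u)^b\big],\qquad M^{(b)}:=\frac1{k-1}\sum_{j=1}^{k-1}(Y_j-Y_k)^b.$$

The first two moments measure the departure of the excesses from exponentiality, as in [1] and in the tests of [2, 10]. We add a third one and solve

$$(\gamma u)^b\mu_b(u,\zeta)=M^{(b)},\qquad b=1,2,3,\tag{6}$$

for $(\gamma,\zeta,u)$, with $G(0)=Y_k$.

**Proposition 1** *At most one curve with $G(0)=Y_k$ satisfies (6). Its parameters are unique unless $\zeta=1$.*

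The resulting estimators (4) are denoted by $\hat\theta^{(M)},\hat n^{(M)},\check Q^{(M)}$. They are given arbitrary fixed values when (6) does not have a unique solution.

## 3 Main results

The sequences are subject to the following condition.

**(A2)** $k_n\to\infty$, $\lambda_n\le1$ and $\limsup d_n<D$.

It implies $t_n\le\ln n\le Dt_n$ eventually. For $D$ large enough, it covers $k_n\le n^{1-c}$ and $\beta_n=n^{-\tau}$ with $\tau\ge1$.

As a benchmark, the problem with known $n$ is treated in parallel. We set $m=3$ when $n$ is unknown and $m=2$ when it is known. In the latter case, (5) is restricted to curves with $u=t_n$. For $\nu\le m$, let

$$\delta_n:=t_n^{1-\nu}A(t_n),\qquad w_n:=\max\Big\{1,\ \ln\big(\sqrt{k_n}\min(1,\delta_n)\big)\Big\},$$

$$r_n:=\frac{t_n^{m-1}}{\sqrt{k_n}}+A(t_n)\Big(\frac{t_n}{w_n}\Big)^{m-\nu}.\tag{7}$$

When $m=3$, the value $k_n$ must not be allowed to reveal $n$. A statement is therefore said to hold *uniformly* if it holds uniformly over $V\in\mathcal V_\nu$ and over all true sample sizes $N$ such that $t_n\le\ln(N/k_n)\le2t_n$. Here $k_n$ and $\lambda_n$ are kept fixed, and $N$ replaces $n$ everywhere else. This changes $t_n$, $w_n$, $r_n$ and $d_n-1$ by bounded factors only. When $m=2$, only $N=n$ is considered.

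### 3.1 Rates of convergence

**Theorem 1** *Assume* **(A1)**, **(A2)**, *$\nu\le m$ and $r_n\to0$. The minimum distance estimators satisfy, uniformly,*

$$\ln\frac{\check Q}{Q(\beta_n)}=O_{\mathbb P}\big(a(t_n)(d_n-1)^m r_n\big).$$

*If $1\notin\Theta$ or $m=2$, they also satisfy, uniformly,*

$$\hat\theta-\theta=O_{\mathbb P}(r_n)\qquad\text{and}\qquad\ln(\hat n/n)=O_{\mathbb P}(t_nr_n).$$

With known $n$, consistency under (1) alone is due to de Valk [13, Theorem 4], who proves almost sure convergence. For convergence in probability, $n$ is not needed.

**Corollary 1** *Assume only (1). Let $n^c\le k_n\le n^{1-c}$ for some $c>0$, and let $\beta_n=n^{-\tau}$ with $\tau\ge1$. With $n$ unknown, $\ln(\check Q/Q(\beta_n))/a(t_n)\xrightarrow{\mathbb P}0$. If $\theta\ne1$, then moreover $\hat\theta\xrightarrow{\mathbb P}\theta$ and $\ln\hat n/\ln n\xrightarrow{\mathbb P}1$.*

### 3.2 Lower bounds

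Let $P_{V,n}$ be the distribution of $(Y_1,\dots,Y_k)$ when the tail function is $V$ and the sample size is $n$. The number $k=k_n$ is the same under all hypotheses below.

**Theorem 2** *Assume* **(A2)** *and $\nu\le m$. Let $\theta$ be interior to $\Theta$, with $\theta\ne1$ if $m=3$. Let $V=L_\theta$ and $a(y)=y^\theta$. For every positive sequence $\kappa_n=o(\min(1,r_n))$ and all large $n$, there exist $\tilde V\in\mathcal V_\nu$ and an integer $\tilde n$, equal to $n$ if $m=2$, with the following properties. Tildes refer to $(\tilde V,\tilde n)$, and $c>0$ does not depend on $n$.*

*(i) $\tilde t:=\ln(\tilde n/k_n)\in[t_n,2t_n]$, $\tilde a(\tilde t)\sim a(t_n)$, and the total variation distance between $P_{V,n}$ and $P_{\tilde V,\tilde n}$ tends to zero.*

*(ii) $|\tilde\theta-\theta|\ge c\kappa_n$ and, if $m=3$, $\ln(\tilde n/n)\ge t_n\kappa_n$.*

*(iii) If $\lambda_n\le k_n^{-\alpha}$ for some $\alpha>0$, then*

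$$\left|\ln\frac{\tilde Q(\lambda_n/\tilde n)}{Q(\lambda_n/n)}\right|\ge c\,a(t_n)(d_n-1)^m\kappa_n.$$

An error that is uniformly $o_{\mathbb P}(r_n)$ is uniformly $o_{\mathbb P}(\kappa_n)$ for some $\kappa_n=o(r_n)$. Such an estimator would yield a consistent test between the two hypotheses, contradicting (i). The rates of Theorem 1 for $\theta$ and, when $m=3$, for $n$ are thus minimax. So is the quantile rate under the condition in (iii), which holds for $\beta_n=n^{-\tau}$ with $\tau>1$. These bounds concern uniform estimation. They do not exclude faster convergence at a fixed distribution.

Formula (7) measures the cost of not knowing $n$. The stochastic term is multiplied by $t_n$. If $k_n\ge n^c$, however, $w_n$ is of order $t_n$, and $r_n$ is of order $A(t_n)$ for both values of $m$. In that regime, knowing $n$ does not improve the rates for $\theta$ or for these quantiles.

**Corollary 2** *Let $n$ be unknown. Assume* **(A2)**, *$1\notin\Theta$ and $A(y)=y^\rho$ with $\rho<0$.*

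*(i) There is an estimator with $\hat\theta-\theta\xrightarrow{\mathbb P}0$ uniformly if and only if*

$$\frac{k_n}{\ln^4n}\to\infty\qquad\text{and}\qquad\frac{(\ln k_n)^{3-\nu}}{(\ln n)^{3+\rho-\nu}}\to\infty.$$

*The same conditions are necessary and sufficient for the existence of an estimator with $\ln\hat n/\ln n\xrightarrow{\mathbb P}1$ uniformly.*

*(ii) There is an estimator with $\hat n/n\xrightarrow{\mathbb P}1$ uniformly if and only if*

$$\frac{k_n}{\ln^6n}\to\infty\qquad\text{and}\qquad\frac{(\ln k_n)^{3-\nu}}{(\ln n)^{4+\rho-\nu}}\to\infty.$$

For $\nu=3$, the second condition is automatic in (i) and reduces to $\rho<-1$ in (ii). Without smoothness, far more data may be needed: for $\nu=0$ and $\rho=-1$, estimating $\theta$ requires $\ln k_n/(\ln n)^{2/3}\to\infty$.

The restriction $\rho<-1$, which (ii) imposes for every $\nu$, has a simple explanation. Diluting the sample with small values replaces $n$ by $ne^c$ and $V(y)$ by $V(y-c)$, and this creates a remainder of order $1/y$. The restriction $\theta\neq1$ is also needed. For Pareto data, a change of $n$ is absorbed by a change of scale (Lemma 5 with $f=0$).

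### 3.3 Asymptotic normality and efficiency

From now on, $n$ is unknown. Let

$$\sigma_n:=\frac{t_n^2}{\sqrt{k_n}},\qquad K_\theta(d):=\int_1^dv^{\theta-1}\Big(\ln v-1+\frac1v\Big)dv.$$

The function $K_\theta$ is positive on $(1,\infty)$, and $K_\theta(d)\sim(d-1)^3/6$ as $d\to1$.

**Theorem 3** *Assume* **(A1)** *with $\nu=3$ and $\theta\ne1$, and* **(A2)**. *Suppose that $\sigma_n\to0$ and that either $A(t_n)/\sigma_n\to0$ or the model is exact. Then (6) has a unique solution with probability tending to one, and*

$$\frac1{\sigma_n}\left(\hat\theta^{(M)}-\theta,\ \ \frac{\theta-1}{t_n}\ln\frac{\hat n^{(M)}}{n},\ \ \frac{\ln(\check Q^{(M)}/Q(\beta_n))}{a(t_n)K_\theta(d_n)}\right)\xrightarrow{d}(Z,Z,Z),\tag{8}$$

*where $Z$ is standard Gaussian.*

Let $q$ be the Gaussian quantile of order $(1+p)/2$ and let $\hat t:=\ln(\hat n^{(M)}/k_n)$. Under the same conditions,

$$\hat n^{(M)}\exp\left(\pm\frac{q\,\hat t^{\,3}}{|\hat\theta^{(M)}-1|\sqrt{k_n}}\right)$$

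are the endpoints of a confidence interval for $n$ with asymptotic level $p$. For lognormal data, this applies when $\ln^4n\ll k_n\ll\ln^6n/(\ln\ln n)^2$.

With known $n$, the index estimator of [1, Theorem 3] has asymptotic standard deviation $t_n/\sqrt{k_n}$. The next result shows that neither the extra factor $t_n$ nor the constant in (8) can be improved, even among exact models.

**Theorem 4** *Assume* **(A2)**, *$\sigma_n\to0$ and $V=L_\theta$ with $\theta\neq1$. There are exact models $V_{n,s}$ and sample sizes $n_s$, indexed by $s\in\mathbb R$ and equal to $(V,n)$ at $s=0$, with the following property. Take any estimator of one of the three quantities in (8). Let $e_{n,s}$ be its error under $(V_{n,s},n_s)$, with the normalizing constants of (8). For every bounded continuous non-decreasing function $\ell\ge0$,*

$$\sup_{\mathcal S\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{s\in\mathcal S}\ \mathbb E_{n,s}\,\ell(|e_{n,s}|)\ \ge\ \mathbb E\,\ell(|Z|).$$

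*The moment estimators attain equality.*

## 4 Appendix: Proofs

Throughout, **(A2)** holds, $n$ is large and the subscript $n$ is mostly omitted. In particular, $1\le w\le\frac12\ln k$ and $\ln k\le z\le(D-1)t$. The letters $c,C$ denote positive constants that depend neither on $n$ nor on $V\in\mathcal V_\nu$, and $\asymp$ means equality up to such constants.

We write $Y_j=V(t+\xi_j)$, where $t+\xi_j$ is the $j$th largest of $n$ independent standard exponential variables. A curve has derivative $G'(x)=\gamma(1+x/u)^{\zeta-1}$. For two curves $G$ and $G_0$, the function $\phi:=\ln(G'/G_0')$ therefore satisfies

$$\phi'(x)=\frac{\zeta-1}{u+x}-\frac{\zeta_0-1}{u_0+x}=\frac{P(x)}{(u+x)(u_0+x)},\qquad\text{with }P\text{ affine}.\tag{9}$$

### 4.1 Preliminary lemmas

The first three lemmas control the stochastic and deterministic errors. Let $\eta:=k^{-1/2}+\delta w^\nu$.

**Lemma 1** *(i) $e^w/\sqrt k\le e\eta$. If $w<\frac12\ln k$, then $\delta\le e^w/\sqrt k$.*

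*(ii) $r\asymp t^{m-1}\eta/w^m$.*

*(iii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\delta x^\nu\le C_\varepsilon\eta+\varepsilon e^x/\sqrt k$ for $0\le x\le\frac12\ln k$.*

**Lemma 2** *(i) The variables $\xi_j-\xi_k$, $j<k$, are the ordered values of independent standard exponential variables $E_1,\dots,E_{k-1}$, which are independent of $\xi_k$. The density of $\sqrt k\,\xi_k$ converges locally uniformly to the standard Gaussian density. This only requires $k\to\infty$ and $k/n\to0$.*

*(ii) With maxima over $\sqrt k\le j\le k$,*

$$\max|\xi_j-x_j|=o_{\mathbb P}(1),\qquad\max\Big(|\xi_j-x_j|-\frac{\sqrt k}{2j}\Big)_+=O_{\mathbb P}(k^{-1/2}).$$

**Lemma 3** *For $V\in\mathcal V_\nu$ and large $y$, there is a curve $G_0$ with $G_0(0)=V(y)$, $u_0=y$, $\zeta_0=\theta+O(A(y))$ and $\gamma_0y=a(y)(1+O(A(y)))$, such that*

$$|V(y+x)-G_0(x)|\le C\gamma_0\,y^{1-\nu}A(y)|x|^\nu,\qquad -y/2\le x\le(D-1)y.$$

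*If $\nu\ge2$, then $\gamma_0=V'(y)$.*

The next lemma quantifies how well a curve is determined by a short arc. The parameters of the competing curve are unrestricted.

**Lemma 4** *Let $G_0$ be a curve with $u_0=t$ and $\zeta_0$ in a fixed compact set. Let $G$ be any curve, with $u=t$ if $m=2$. Suppose that $|G-G_0|\le\gamma_0\varepsilon$ on $[w/9,8w/9]$ and that $\kappa:=\varepsilon t^{m-1}/w^m$ is small enough. Then*

$$|G(z)-G_0(z)|\le C\gamma_0\varepsilon(z/w)^m.$$

*If $m=2$, or if $\zeta_0$ is bounded away from 1, then also $|\zeta-\zeta_0|+|u/t-1|\le C\kappa$.*

The lower bounds rest on a likelihood expansion that allows the sample size to change. Let $\mathcal Ig(x):=\int_0^xg(v)dv-g(x)$. For $|g(x)|\le Ce^{x/5}$, integration by parts gives the identities (see [4])

$$\mathbb E\,\mathcal Ig(E)=0,\qquad\mathbb E\,(\mathcal Ig(E))^2=\mathbb E\,g^2(E).\tag{10}$$

**Lemma 5** *Let $V=L_\theta$ and $G_0(x):=V(t+x)$. Let $\tilde V$ be continuously differentiable and strictly increasing, and let $k/\tilde n\to0$. Put $F(x):=\tilde V(\ln(\tilde n/k)+x)$ and $f:=F'/G_0'-1$. Fix $\iota\in(0,1]$ and let $x^*:=(1+\iota)\ln k$. Assume that $F(0)=G_0(0)$, that $\sqrt k|f(x)|\le Ce^{x/5}$ on $[-1,x^*]$, and that $\sqrt kf\to g$ locally uniformly on $[-1,\infty)$. Then, under $P_{V,n}$,*

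$$\ln\frac{dP_{\tilde V,\tilde n}}{dP_{V,n}}=\frac1{\sqrt k}\sum_{j<k}\mathcal Ig(E_j)-\frac12\mathbb E\,g^2(E)+o_{\mathbb P}(1).$$

*If $g=0$, the total variation distance tends to zero.*

Finally, curves with $\zeta\ne1$ can be described by the first three Taylor coefficients of $\ln G'$ at zero, taken without factorials:

$$(p_0,p_1,p_2):=\Big(\ln\gamma,\ \frac{\zeta-1}u,\ -\frac{\zeta-1}{u^2}\Big).$$

Given $G_0$ and $h=(h_0,h_1,h_2)$, let $G_h$ be the curve with $G_h(0)=G_0(0)$ whose coordinates are those of $G_0$ plus $h/\sqrt k$.

**Lemma 6** *Suppose that $\sigma\to0$, $\zeta_0\to\theta\ne1$ and $u_0\sim t$. Uniformly for bounded $h$, the curve $G_h$ is eventually well defined and the following hold.*

*(i) The three quantities*

$$\zeta_h-\zeta_0,\qquad\frac{\theta-1}{t}(u_h-u_0),\qquad\frac{G_h(z)-G_0(z)}{\gamma_0tK_\theta(d)}$$

*are all of the form $\sigma(h_2+o(1))$.*

*(ii) On $[-1,\infty)$, the function $\sqrt k\ln(G_h'/G_0')$ is bounded in absolute value by $C(1+x^2)$ and converges locally uniformly to $g_h(x):=h_0+h_1x+h_2x^2/2$.*

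### 4.2 Proofs of main results

**Proof of Proposition 1** – We use the classical sign-change argument [9]. Suppose that two distinct curves $G,G_0$ agree at zero and satisfy (6). Then $G(E)$ and $G_0(E)$ have the same first three moments.

By (9), $\phi'$ either vanishes identically or has at most one zero. Since $\phi\not\equiv0$, the function $\phi$ has at most two positive zeros. By Rolle's theorem, so does $G-G_0$. Let $q_i$ be the positive points where $G-G_0$ changes sign, and let $\Pi$ be a polynomial with $\Pi'(y)=\prod_i(y-G(q_i))$. Its degree is at most three.

Both curves are increasing, so $G(x)$ and $G_0(x)$ lie on the same side of each $G(q_i)$. Thus $\Pi(G(x))-\Pi(G_0(x))$ has one strict sign for almost all $x>0$. This contradicts $\mathbb E\,\Pi(G(E))=\mathbb E\,\Pi(G_0(E))$. Lastly, $G'/G''=(u+x)/(\zeta-1)$ determines $(\zeta,u)$ when $\zeta\ne1$. ■

**Proof of Theorem 1** – All constants below are uniform in $V$, and the argument applies along any sequence of admissible sample sizes. This gives the stated uniformity. Let $G_0$ be the curve of Lemma 3 at $y=t$. Then $G_0'\asymp\gamma_0$ on $[-t/2,Dt]$.

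We first bound $\Delta(G_0)$. By Lemmas 2(ii) and 3, with probability tending to one,

$$|Y_j-G_0(\xi_j)|\le C\gamma_0\delta(1+x_j^\nu),\qquad\sqrt k\le j\le k.$$

Since $\delta(1+x_j^\nu)\le CtA(t)=o(t)$, each such $Y_j$ is in the range of $G_0$. Lemma 1(iii) gives

$$|G_0^{-1}(Y_j)-\xi_j|\le C\delta(1+x_j^\nu)\le C\eta+\frac{\sqrt k}{2j}.$$

Lemma 2(ii) now yields $\Delta(G_0)=O_{\mathbb P}(\eta)$. By (5), $\Delta(\hat G)=O_{\mathbb P}(\eta)$ as well.

We next compare the two curves. If $x_j\le w$, then $\sqrt k/j\le e\eta$ by Lemma 1(i). Hence, for a large constant $B$ and with probability as close to one as desired,

$$|G_0^{-1}(Y_j)-x_j|\le B\eta\quad\text{and}\quad|\hat G^{-1}(Y_j)-x_j|\le B\eta\qquad\text{whenever }x_j\le w.$$

Every closed subinterval of $[0,w]$ of length $\eta$ contains some $x_j$. Moreover, $\eta/w\asymp r(w/t)^{m-1}\to0$. For $x\in[w/9,8w/9]$ we can thus choose

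$$x_i\in[x-(B+1)\eta,\ x-B\eta],\qquad x_j\in[x+B\eta,\ x+(B+1)\eta].$$

By monotonicity, both $\hat G(x)$ and $G_0(x)$ belong to $[Y_i,Y_j]$. This interval has length at most $CB\gamma_0\eta$.

Lemma 4 therefore applies with $\varepsilon=CB\eta$, and $\kappa\asymp Br\to0$. Together with Lemma 3 and the inequality $\delta z^\nu\le\eta(z/w)^m$, it gives

$$|\hat G(z)-V(t+z)|\le CB\gamma_0\eta(z/w)^m\asymp B\,a(t)(d-1)^mr.$$

If $1\notin\Theta$ or $m=2$, it also gives $|\hat\zeta-\zeta_0|+|\hat u/t-1|\le CBr$. To conclude, note that $|\zeta_0-\theta|\le CA(t)\le Cr$ and $\ln(\hat n/n)=\hat u-t$. ■

**Proof of Corollary 1** – Take $D>\tau/c$, $\nu=0$, $A$ as in (2), and a small interval $\Theta$ around $\theta$. Then $\delta\ge1$, so $w=\frac12\ln k\asymp t$ and $r\to0$. Theorem 1 applies. ■

**Proof of Theorem 2** – Let $G_0(x):=V(t+x)$, a curve with $\gamma_0=t^{\theta-1}$. Define

$$(\tilde t,\tilde\theta):=\begin{cases}\big((1+\kappa)t,\ 1+(1+\kappa)(\theta-1)\big)&\text{if }m=3,\\ (t,\ \theta+\kappa)&\text{if }m=2.\end{cases}$$

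When $m=3$, we first increase $\kappa$ by at most $1/(nt)$ so that $\tilde n:=ke^{\tilde t}$ is an integer. This preserves $\kappa=o(\min(1,r))$, since $r\ge k^{-1/2}$. Assertion (ii) is then clear, and eventually $\tilde\theta\in\Theta$ and $\tilde t\in[t,2t]$.

Let $G$ be the curve with parameters $(\gamma_0,\tilde\theta,\tilde t)$ and $G(0)=G_0(0)$. In (9), we have $\phi(0)=0$ and

$$\phi'(x)=\frac{(\theta-1)\kappa x}{(\tilde t+x)(t+x)}\ \text{ if }m=3,\qquad\phi'(x)=\frac\kappa{t+x}\ \text{ if }m=2.$$

The difference $H:=G-G_0$ satisfies $H(0)=0$ and $H'=G_0'(e^\phi-1)$. Hence

$$|H^{(j)}(x)|\le C\gamma_0\kappa\,\frac{(1+|x|)^{m-j}}{t^{m-1}},\qquad0\le j\le m,\quad-2\le x\le4Dt.\tag{11}$$

On $(0,z]$, the function $\phi'$ has constant sign and $|\phi'(x)|\ge c\kappa x^{m-2}/t^{m-1}$. Therefore

$$|H(z)|\ge c\gamma_0\kappa z^m/t^{m-1}=c\,a(t)(d-1)^m\kappa.\tag{12}$$

Fix $\iota\in(0,1]$, with $(1+\iota)^2\le1+\alpha$ under the hypothesis of (iii). Let $x^*:=(1+\iota)\ln k$ and $x_*:=\min(6w,x^*)$. For a cut-off function $\chi$ chosen below, set

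$$\tilde V(\tilde t+x):=G(x)-\chi(x)H(x)\quad(x>-\tilde t),\qquad\tilde a(y):=yG'(y-\tilde t),$$

where $\chi H:=0$ outside the support of $\chi$. Then $\tilde a(\tilde t)\sim a(t)$. In the notation of Lemma 5, $F(0)=G_0(0)$ and $f=((1-\chi)H)'/G_0'$.

*First case: $\delta\sqrt k\le1$.* Take $\chi:=0$. The model $\tilde V$ is exact, so it belongs to $\mathcal V_\nu$. Here $\kappa=o(t^{m-1}/\sqrt k)$, and (11) gives $\sqrt k|f(x)|\le o(1)(1+|x|)^2$ on $[-1,x^*]$.

*Second case: $\delta\sqrt k>1$.* Now $\eta\le2\delta w^\nu$, so Lemma 1(ii) gives

$$\kappa=o\big(A(t)(t/w)^{m-\nu}\big)=o(t^{m-1}\delta).\tag{13}$$

Take a smooth $\chi$ equal to one on $[-1,x_*]$ and to zero outside $[-2,(1+\iota)x_*]$, with $|\chi^{(j)}(x)|\le C(1+|x|)^{-j}$ for $j\le3$. By (11),

$$|(\chi H)^{(j)}|\le C\gamma_0\kappa\,w^{m-j}/t^{m-1},\qquad0\le j\le m.$$

The case $j=1$ shows that $\tilde V$ is strictly increasing. Its remainder is

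$$\tilde R_y(s)=\frac{(\chi H)(y-\tilde t)-(\chi H)(sy-\tilde t)}{\tilde a(y)}.$$

This vanishes on $[1/2,D]$ unless $y\asymp t$, in which case $\tilde a(y)\asymp\gamma_0t$ and $A(y)\asymp A(t)$. By (13),

$$|\tilde R_y^{(j)}|\le C\kappa(w/t)^{m-j}\le C\kappa(w/t)^{m-\nu}=o(A(y)),\qquad0\le j\le\nu.$$

Thus $\tilde V\in\mathcal V_\nu$ for large $n$.

The function $f$ vanishes on $[-1,x_*]$. If $x_*<x^*$, then $x_*=6w$ and $w<\frac13\ln k$, so $\delta\sqrt k\le e^w$ by Lemma 1(i). It then follows from (11) and (13) that

$$\sqrt k|f(x)|\le o(1)\,e^w(1+x)^2\le o(1)\,e^{x/6}(1+x)^2,\qquad x_*\le x\le x^*.$$

In both cases Lemma 5 applies with $g=0$, which proves (i). Under the hypothesis of (iii), $z\ge(1+\alpha)\ln k\ge(1+\iota)x_*$. Hence $\chi(z)=0$ and $\tilde V(\tilde t+z)-V(t+z)=H(z)$. Assertion (iii) follows from (12). ■

**Proof of Corollary 2** – Let $i=2$ in (i) and $i=3$ in (ii). By Theorem 1, the condition $t^{i-2}r\to0$ is sufficient.

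Suppose that it fails. Then $t^{i-2}\min(1,r)\ge c$ along a subsequence. The error of a uniformly consistent estimator is uniformly $o_{\mathbb P}(\varepsilon_n)$ for some $\varepsilon_n\to0$. This contradicts Theorem 2, applied along the subsequence with $\kappa_n=\varepsilon_nt^{2-i}$.

It remains to make the condition explicit. With $p:=i+1+\rho-\nu$,

$$t^{i-2}r=\frac{t^i}{\sqrt k}+\frac{t^p}{w^{3-\nu}},\qquad t\asymp\ln n.$$

Assume that $t^i/\sqrt k\to0$. We claim that $t^p/w^{3-\nu}\to0$ if and only if $t^p/(\ln k)^{3-\nu}\to0$. This is clear if $\nu=3$ or $p<0$. If $\nu<3$ and $p=0$, then $\delta=t^{-i}$ and $w\to\infty$, so both limits hold. If $\nu<3$ and $p>0$, either limit forces $\ln k/\ln t\to\infty$, and then $w\sim\frac12\ln k$. ■

**Proof of Theorem 3** – We argue conditionally on $T:=t+\xi_k=t+O_{\mathbb P}(k^{-1/2})$. Let $G_0$ be the curve of Lemma 3 at $y=T$, and write $\bar G:=G-G(0)$ for any curve $G$. Then $G_0(0)=Y_k$, $u_0=T$ and $\zeta_0=\theta+o_{\mathbb P}(\sigma)$. By **(A1)**, $\gamma_0t/a(t)=tV'(T)/a(t)\xrightarrow{\mathbb P}1$. The bias assumption gives

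$$|V(T+x)-G_0(x)|\le o_{\mathbb P}(k^{-1/2})\,\gamma_0|x|^3,\qquad-T/2\le x\le(D-1)T.\tag{14}$$

Since $\max E_j=\ln k+O_{\mathbb P}(1)$, condition **(A2)** places all the $E_j$ in this range with probability tending to one. Consequently,

$$\gamma_0^{-b}M^{(b)}=\frac1{k-1}\sum_{j<k}\big(\bar G_0(E_j)/\gamma_0\big)^b+o_{\mathbb P}(k^{-1/2}).$$

By dominated convergence, $(\bar G_0(E)/\gamma_0)^b\to E^b$ in $L^2$. It follows that

$$Z_{n,b}:=\sqrt k\,\ln\frac{M^{(b)}}{\mathbb E\,\bar G_0(E)^b}=\frac1{\sqrt k}\sum_{j<k}\Big(\frac{E_j^b}{b!}-1\Big)+o_{\mathbb P}(1),\qquad b=1,2,3.$$

For the curve $G_h$, system (6) reads $\Phi_n(h)=Z_n$, where

$$\Phi_{n,b}(h):=\sqrt k\,\ln\frac{\mathbb E\,\bar G_h(E)^b}{\mathbb E\,\bar G_0(E)^b}.$$

For bounded $h$, both $G_h'/\gamma_0$ and $G_0'/\gamma_0$ are bounded on $[0,\infty)$ by a fixed polynomial. By Lemma 6(ii), so is $\sqrt k|G_h'-G_0'|/\gamma_0$. Dominated convergence gives, locally uniformly in $h$,

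$$\Phi_{n,b}(h)\to\frac1{(b-1)!}\,\mathbb E\Big[E^{b-1}\int_0^Eg_h\Big]=(Jh)_b,\qquad J:=\begin{pmatrix}1&1&1\\2&3&4\\3&6&10\end{pmatrix}.$$

Here $\det J=1$, and the last row of $J^{-1}$ is $(3,-3,1)$.

With probability tending to one, the continuous map $h\mapsto J^{-1}(Z_n+Jh-\Phi_n(h))$ sends the closed unit ball centered at $J^{-1}Z_n$ into itself. Brouwer's theorem provides a solution $\hat h=J^{-1}Z_n+o_{\mathbb P}(1)$. By Proposition 1, it gives the only solution of (6). Its last coordinate is

$$\hat h_2=S_n+o_{\mathbb P}(1),\qquad S_n:=\frac1{\sqrt k}\sum_{j<k}\Big(\frac{E_j^3}6-\frac{3E_j^2}2+3E_j-1\Big).\tag{15}$$

The summand is $\mathcal Ig^*(E_j)$, where $g^*(x):=1-2x+x^2/2$ is the Laguerre polynomial of degree two. Since $\mathbb E\,g^*(E)^2=1$, identity (10) shows that $S_n\xrightarrow{d}Z$.

Finally, $\ln(\hat n^{(M)}/n)=u_{\hat h}-u_0+O_{\mathbb P}(k^{-1/2})$. Applying (14) at $x=z+t-T$ gives

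$$\ln Q(\beta_n)=G_0(z)+o_{\mathbb P}(\gamma_0z^3/\sqrt k),\qquad\text{where }z^3/\sqrt k\asymp tK_\theta(d)\sigma.$$

By Lemma 6(i), each coordinate in (8) equals $S_n+o_{\mathbb P}(1)$. ■

**Proof of Theorem 4** – Let $G_0(x):=V(t+x)$ and $h:=s(1,-2,1)$, so that $g_h=sg^*$. From $u=-p_1/p_2$ we get $\partial u_h/\partial h_2\sim t\sigma/(\theta-1)$. Consecutive values of $\ln(N/k)$, $N\ge k$, differ by at most $1/k=o(t\sigma)$. A change of $h_2$ by $o(1)$ therefore makes $n_s:=ke^{u_h}$ an integer.

Put $V_{n,s}(y):=G_h(y-u_h)$, which is an exact model. Lemmas 5 and 6(ii) yield

$$\ln\frac{dP_{V_{n,s},n_s}}{dP_{V,n}}=sS_n-\frac{s^2}2+o_{\mathbb P}(1).$$

The family is thus locally asymptotically normal with unit information. By Lemma 6(i), each normalized target differs from its value at $s=0$ by $s+o(1)$. Under these two conditions, the Hájek–Le Cam theorem [12, Theorem 3.11.5] bounds the local minimax risk from below by $\mathbb E\,\ell(|Z|)$, as claimed.

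By Le Cam's third lemma, $S_n\xrightarrow{d}\mathcal N(s,1)$ under $(V_{n,s},n_s)$. The expansions in the proof of Theorem 3 remain valid by contiguity. Hence $e_{n,s}\xrightarrow{d}Z$ for the moment estimators and for every $s$, which gives equality. ■

### 4.3 Proofs of auxiliary results

**Proof of Lemma 1** – (i) If $w=1$, then $e^w/\sqrt k\le e\eta$. Otherwise $e^w/\sqrt k=\min(1,\delta)\le\eta$. If $w<\frac12\ln k$, then $\delta<1$, and so $w\ge\ln(\sqrt k\,\delta)$.

(ii) We have $r=t^{m-1}(k^{-1/2}+\delta w^{\nu-m})$, which settles the case $w=1$. If $w>1$, then $k^{-1/2}\le\delta e^{-w}\le C\delta w^{-m}$. Both sides are then of order $t^{m-1}\delta w^{\nu-m}$.

(iii) Choose $B\ge2$ such that $x^\nu\le\varepsilon e^{x/2}$ for $x\ge B$. If $x\le Bw$, then $\delta x^\nu\le B^\nu\eta$. If $Bw<x\le\frac12\ln k$, part (i) gives $\delta\le e^{x/2}/\sqrt k$, and hence $\delta x^\nu\le\varepsilon e^x/\sqrt k$. ■

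**Proof of Lemma 2** – By Rényi's representation, we may write $t+\xi_j=\sum_{i=j}^nF_i/i$ with independent standard exponential variables $F_i$.

(i) The first assertion follows from this representation. Up to an additive constant, the log-density of $\xi_k$ is

$$-kx+(n-k)\ln(1-ke^{-x}/n).$$

This function is concave and its derivative vanishes at zero. Its second derivative is $-k(1+o(1))$ when $x\to0$. The rescaled density, divided by its value at zero, thus converges locally uniformly to $e^{-x^2/2}$. Concavity provides an integrable exponential bound, so the normalizing constants converge too.

(ii) Let $W_j:=\sum_{i=j}^n(F_i-1)/i$. Then $|\xi_j-x_j-W_j|\le1/j$ and $\operatorname{Var}W_j\le2/j$. For $l\ge0$, Kolmogorov's inequality gives

$$\mathbb P\Big(\max_{j\ge k2^{-l}}|W_j|>B\,2^{3l/4}k^{-1/2}\Big)\le2B^{-2}2^{-l/2}.$$

Summing over $l$, we find $B_n=O_{\mathbb P}(1)$ such that

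$$|\xi_j-x_j|\le B_nk^{-1/2}(k/j)^{3/4},\qquad\sqrt k\le j\le k.$$

The right-hand side is at most $B_nk^{-1/8}$, which proves the first claim. The second follows from the inequality $B_nv^{3/4}\le v/2+8B_n^4$ with $v=k/j$. ■

**Proof of Lemma 3** – Let $U:=L_\theta+R_y$, so that $U(1)=0$. Define

$$(c_0,\zeta_0):=\begin{cases}(1,\ \theta)&\text{if }\nu\le1,\\ (U'(1),\ \theta)&\text{if }\nu=2,\\ \big(U'(1),\ 1+U''(1)/U'(1)\big)&\text{if }\nu=3.\end{cases}$$

Then $|c_0-1|+|\zeta_0-\theta|\le CA(y)$. The derivatives of $U-c_0L_{\zeta_0}$ of order less than $\nu$ vanish at 1, and the derivative of order $\nu$ is $O(A(y))$ on $[1/2,D]$. By Taylor's formula,

$$|U(s)-c_0L_{\zeta_0}(s)|\le CA(y)|s-1|^\nu.$$

It suffices to take $G_0(x):=V(y)+c_0a(y)L_{\zeta_0}(1+x/y)$. ■

**Proof of Lemma 4** – On $[0,Dt]$ we have $G_0'\asymp\gamma_0$. Also, $\varepsilon/w\le C\kappa$ is small. On each interval $[(2l-1)w/9,\,2lw/9]$, $l=1,\dots,4$, the ratio of the increments of $G$ and $G_0$ is $1+O(\varepsilon/w)$. By Cauchy's mean-value theorem, this interval contains a point $v_l$ with $|\phi(v_l)|\le C\varepsilon/w$. The mean-value theorem then gives $q_1\in(v_1,v_2)$ and $q_2\in(v_3,v_4)$ such that

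$$|\phi'(q_i)|\le C\varepsilon/w^2,\qquad q_2-q_1\ge w/9.\tag{16}$$

If $m=2$, then $\phi'(x)=(\zeta-\zeta_0)/(t+x)$. Hence $|\zeta-\zeta_0|\le C\kappa$ and $|\phi'|\le C\varepsilon/w^2$ on $[0,\infty)$.

If $m=3$, the affine function in (9) satisfies $|P(q_i)|\le C\varepsilon w^{-2}(u+w)(t+w)$. For $x\ge w/9$, linear extrapolation gives

$$|P(x)|\le C\varepsilon w^{-3}x(u+w)(t+w),$$

so that $|\phi'(x)|\le C\varepsilon x/w^3$.

In both cases, $|\phi(x)|\le C\varepsilon x^{m-1}/w^m\le C\kappa$ on $[w/9,z]$. Integrating $G'-G_0'=G_0'(e^\phi-1)$ over this interval proves the first assertion.

It remains to bound the parameters when $m=3$ and $\zeta_0$ is bounded away from 1. Let $\ell_0(x):=(t+x)/(\zeta_0-1)$, so that $|\ell_0(q_i)|\asymp t$. By (16),

$$|\phi'(q_i)|\le C\kappa w/t^2\le C\kappa/t.$$

For small $\kappa$, (9) then shows that $\zeta\ne1$ and that $\ell_1(x):=(u+x)/(\zeta-1)$ satisfies $|\ell_1(q_i)|\asymp t$. Consequently,

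$$|\ell_1(q_i)-\ell_0(q_i)|=|\ell_1(q_i)\,\ell_0(q_i)\,\phi'(q_i)|\le C\kappa w.$$

The slopes of the two lines differ by $O(\kappa)$, and their values at zero differ by $O(\kappa w)$. This gives $\zeta=\zeta_0+O(\kappa)$ and $u=(\zeta-1)\ell_1(0)=t(1+O(\kappa))$. ■

**Proof of Lemma 5** – On $[-1,x^*]$ we have $|f|\le Ck^{-1/10}$, $F'\asymp G_0'\asymp\gamma_0$ and $|F-G_0|\le C\gamma_0k^{-1/2}e^{x/5}$. The equation $F(x+\psi(x))=G_0(x)$ therefore defines a continuously differentiable function $\psi$ on $I:=[-1/2,x^*-1]$, with $\psi(0)=0$ and $|\psi(x)|\le Ck^{-1/2}e^{x/5}$. Differentiation gives

$$1+\psi'(x)=\frac{G_0'(x)}{G_0'(x+\psi(x))}\cdot\frac1{1+f(x+\psi(x))}=\frac{1+O(|\psi(x)|/t)}{1+f(x+\psi(x))}.$$

Thus $\sup_I|\psi'|\to0$, $\sqrt k|\psi'(x)|\le Ce^{x/5}$, and $-\sqrt k\,\psi'\to g$ locally uniformly.

Since $\mathbb P(\xi_1>x^*-1)\le ek^{-\iota}$ and $\xi_k=o_{\mathbb P}(1)$, all the $\xi_j$ lie in $I$ with probability tending to one. Let $\pi_n$ be the density of $\xi_k$ for sample size $n$. On this event, Lemma 2(i) and a change of variables show that the log-likelihood ratio is

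$$\Lambda=\ln\frac{\pi_{\tilde n}(\xi_k+\psi(\xi_k))\,(1+\psi'(\xi_k))}{\pi_n(\xi_k)}+\sum_{j<k}\Big\{\ln(1+\psi'(\xi_j))-\psi(\xi_j)+\psi(\xi_k)\Big\}.$$

We have $\sqrt k\,\psi(\xi_k)=o_{\mathbb P}(1)$. The first term is therefore $o_{\mathbb P}(1)$, by Lemma 2(i) applied to both $n$ and $\tilde n$.

Let $g_n(x):=-\sqrt k\,\psi'(\xi_k+x)$ if $\xi_k+x\in I$, and $g_n(x):=0$ otherwise. Expanding the logarithm,

$$\Lambda=\frac1{\sqrt k}\sum_{j<k}\mathcal Ig_n(E_j)-\frac{1+o(1)}{2k}\sum_{j<k}g_n^2(E_j)+o_{\mathbb P}(1).$$

The function $g_n$ is independent of the $E_j$. By dominated convergence, it tends to $g$ in $L^2(e^{-x}dx)$, in probability. By (10), replacing $g_n$ with $g$ changes the first term by $o_{\mathbb P}(1)$. By Markov's inequality and the law of large numbers, $k^{-1}\sum g_n^2(E_j)\xrightarrow{\mathbb P}\mathbb E\,g^2(E)$. This proves the expansion.

Finally, the total variation distance equals $\mathbb E(1-e^\Lambda)_+$, which tends to zero when $g=0$. ■

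**Proof of Lemma 6** – We have $u=-p_1/p_2$ and $\zeta-1=p_1u$. Passing from $G_0$ to $G_h$ multiplies $p_1$ by $1+O(t/\sqrt k)=1+o(\sigma)$. It multiplies $p_2$ by $1-\sigma(h_2+o(1))/(\theta-1)$. This shows that $G_h$ is well defined and proves the first two claims of (i).

Let $\phi_h:=\ln(G_h'/G_0')$. Then $\sqrt k\,\phi_h(0)=h_0$. Using $(\ln G')'=p_1/(1+x/u)$ and the expansion of $u_h$, we obtain

$$\sqrt k\,\phi_h'(x)=\frac{h_1}{1+x/u_h}+\frac{(h_2+o(1))\,x}{(1+x/u_h)(1+x/u_0)},\qquad x\ge-1,$$

where the $o(1)$ term does not depend on $x$. Integration gives (ii). It also gives, uniformly on $[0,z]$,

$$\phi_h(x)=O\Big(\frac{1+x}{\sqrt k}\Big)+\sigma(h_2+o(1))\Big\{\ln\Big(1+\frac xt\Big)-\frac x{t+x}\Big\},$$

and in particular $\phi_h=O(\sigma)$ there. On the same interval, $G_0'(x)\sim\gamma_0(1+x/t)^{\theta-1}$ uniformly. Hence

$$G_h(z)-G_0(z)=\int_0^zG_0'\,(e^{\phi_h}-1)=O\Big(\frac{\gamma_0z^2}{\sqrt k}\Big)+\gamma_0tK_\theta(d)\,\sigma(h_2+o(1)).$$

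Since $tK_\theta(d)\sigma\asymp z^3/\sqrt k$ and $z\to\infty$, the first term is negligible. This proves the last claim of (i). ■
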